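# A Short Coupling Proof of Asymptotic Optimality for the Quality Index Policy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Xiong, Qin, Li, Singh and Li that their `Quality Index Policy` for multi-user video streaming is asymptotically optimal over a fixed finite horizon. We pair each user with a twin that ignores the resource budget, and count the users that have ever been refused a requested action. One pathwise inequality for this count and one variance bound prove the theorem. For finite state and action spaces and $\eta$ users per class, the proof bounds the total optimality gap by $O(\sqrt{\eta})$. The constant is exponential in the horizon and independent of the numbers of states and actions. The limit statement extends to continuous spaces with bounded rewards whenever the relaxed problem has an optimal solution. As in the original proof sketch, the policy samples from the full relaxed action distribution, including the passive action. We show that the theorem is false if that action is excluded.

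**CCS CONCEPTS:** Networks → Network performance analysis; Theory of computation → Markov decision processes.

**KEYWORDS:** Restless bandits, index policy, asymptotic optimality, coupling, video streaming.

## 1 INTRODUCTION

An access point that streams video to many users must decide, in every frame, whom to serve, at which bitrate, and with how much of a shared resource. The users interact only through the resource budget, yet their joint state space grows exponentially with their number. Xiong, Qin, Li, Singh and Li [11] model this task as a finite-horizon restless bandit with multiple actions. They derive the `Quality Index Policy` from a linear programming (LP) relaxation. Their main theorem [11, Theorem 1] says that its loss per user vanishes when the population and the budget grow in proportion.

In this paper, we ask how little is needed to prove this theorem. The argument sketched in [11] follows the number of users of each class in each state who take each action. It shows by induction that all these counts, once normalized, converge almost surely. Completing such an argument requires carrying a random vector through the transitions and the priority rule in every frame.

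We follow a single integer instead: the number of users whose request has been overruled at least once. Every other user behaves exactly as it would without a budget. Requests can therefore exceed the budget only through the fluctuation of a sum of independent variables, or through users who were overruled earlier. This gives a scalar recursion, and the theorem follows from it.

We set up the model in Section 3 and give the complete proof in Section 4, including the two facts about the LP that it uses. The other theorem of [11] is a regret bound for a learning algorithm built on the policy. We prove no such bound. Section 5 shows that it fails as stated, using an instance with two users and one-frame episodes.

## 2 RELATED WORK

**Proofs through Population Limits.** The relaxation and the asymptotic regime go back to Whittle [9] and to Weber and Weiss [8]. For a finite horizon and two actions, Hu and Frazier [6] prove almost sure convergence of the state and action counts by induction. The sketch in [11] has the same form, and [10] treats a closely related multi-action index. Zayas-Cabán, Jasin and Wang [12] earlier proved asymptotic optimality for a multi-action policy that randomizes according to an LP solution. Gast, Gaujal and Yan [4] obtain a square-root rate for two actions by propagating errors in the empirical distribution through a Lipschitz decision rule and a rounding step. Fu, Moran and Niño-Mora [3] prove concentration of the multi-action population process under a Lipschitz condition on the policy. Our proof uses no empirical distribution, continuity of the decision rule, or rounding.

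**Comparison with Independent Arms.** Two works are closest to ours, and we borrow from both.

Brown and Smith [2] compare a two-action index policy with an unconstrained Lagrangian policy, and bound the loss through the standard deviation of the unconstrained demand. We use the same variance bound. Their comparison also relies on optimal multipliers, tie-breaking matched to the Lagrangian policy, and a sensitivity estimate for the joint value function. We need none of these three.

Hong, Xie, Chen and Wang [5] attach an independent virtual arm to each real arm and count the arms that disagree with their copies. They study average reward under a synchronization assumption. Their policy is designed to follow the virtual actions, so a disagreement never changes later requests. The `Quality Index Policy` acts on real states, so one disagreement can cause others. Our inequality (8) controls this feedback, and the copies appear only in the analysis.

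Coupling an interacting system to independent copies through shared noise is classical in the study of propagation of chaos [7]. Neither that device nor the square-root rate is new. Our contribution is the reduction of the theorem to (8).

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Video Streaming Model

In [11], a user's state $s=(B,\Gamma)$ records its buffered play time and the bitrate of its last received chunk. An action $a=(R,w)$ specifies a bitrate and an amount of resource. It delivers a random number $D$ of chunks of $L$ seconds each. The buffer becomes $(B-L)_++DL$, and $\Gamma$ becomes $R$ if $D>0$. The quality of experience (QoE) of a user of class $n$ in that frame is

$$
D\,q_n(R)-\alpha_n\mathbb 1_{\{B=0\}}-\beta_n\,|q_n(R)-q_n(\Gamma)|\,\mathbb 1_{\{D>0\}},
$$

where $q_n\ge 0$ is nondecreasing and $\alpha_n,\beta_n\ge0$. All actions with $w=0$ deliver nothing, so we identify them with one passive action, written $0$.

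### 3.2 MDP-based Problem Formulation

We use only the following features of this Markov decision process (MDP).

**Users and States.** There are $N$ classes with $\eta$ users each, and $n(i)$ is the class of user $i$. In frame $t\in\{1,\dots,T\}$, user $i$ has state $S_i(t)\in\mathcal S$. The initial states are independent with law $\mathbf s_0$.

**Actions.** User $i$ executes an action $A_i(t)\in\mathcal A$. Action $a$ costs $w(a)$, where $w(0)=0$ and $w(a)>0$ for $a\neq0$. As in the LP of [11], $\mathcal S$ and $\mathcal A$ are finite. Proposition 1 removes this restriction.

**Transitions and Rewards.** Given the past and the current actions, users move independently. A class-$n$ user that executes $a$ in state $s$ moves according to $P_n(\cdot\mid s,a)$ and earns a reward with mean $r_n(s,a;t)$.

**Adaptive Video Streaming Problem.** Over all nonanticipating policies $\pi$, the problem is

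$$
\max_\pi\ \mathrm{QoE}^\pi(\eta W,\eta N):=\mathbb E_\pi\sum_{t=1}^T\sum_{i=1}^{\eta N} r_{n(i)}(S_i(t),A_i(t);t)
\quad\text{s.t.}\quad \sum_{i=1}^{\eta N}w(A_i(t))\le\eta W\ \ \forall t. \tag{1}
$$

The constraint must hold almost surely. We write $\pi^{opt}$ for an optimal policy and omit the arguments of $\mathrm{QoE}^\pi$ when they are clear.

## 4 INDEX POLICY AND ITS ANALYSIS

### 4.1 The Relaxed Problem

Imposing the budget only in expectation leads to an LP in the occupancy measures $\mu_n(s,a;t)\ge0$:

$$
V^\star:=\max_{\mu}\ \sum_{n,t,s,a}\mu_n(s,a;t)\,r_n(s,a;t) \tag{2}
$$

subject to

$$
\sum_{n,s,a}w(a)\,\mu_n(s,a;t)\le W\qquad\forall t, \tag{3}
$$

$$
\sum_a\mu_n(s,a;t+1)=\sum_{s',a'}\mu_n(s',a';t)\,P_n(s\mid s',a')\qquad\forall n,\ s,\ t<T, \tag{4}
$$

$$
\sum_a\mu_n(s,a;1)=\mathbf s_0(s)\qquad\forall n,\ s. \tag{5}
$$

This LP does not depend on $\eta$. Fix any optimal solution $\mu^\star$, and put

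$$
m_n(s;t):=\sum_a\mu_n^\star(s,a;t),\qquad \xi_n^\star(s,a;t):=\frac{\mu_n^\star(s,a;t)}{m_n(s;t)}.
$$

If $m_n(s;t)=0$, let $\xi_n^\star(s,\cdot\,;t)$ be the point mass at action $0$. The following facts are standard [1].

**Lemma 1.** *(a) Every policy feasible for (1) earns at most $\eta V^\star$.*

*(b) If a class-$n$ user starts from $\mathbf s_0$ and always executes an action drawn from $\xi_n^\star$, then its state-action pair in frame $t$ has law $\mu_n^\star(\cdot,\cdot\,;t)$.*

*Proof.* (a) Let $\mu_n(s,a;t)$ be the average of $\mathbb P_\pi(S_i(t)=s,A_i(t)=a)$ over the users $i$ of class $n$. Taking expectations in the budget gives (3). The transition rule gives (4), and the initial law gives (5). The objective (2) at this $\mu$ equals $\mathrm{QoE}^\pi/\eta$.

(b) If the state in frame $t$ has law $m_n(\cdot\,;t)$, then the state-action pair has law $m_n\xi_n^\star=\mu_n^\star$. By (4), the next state has law $m_n(\cdot\,;t+1)$. Equation (5) starts the induction. □

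### 4.2 The Quality Index Policy

The quality index of a class-$n$ user in state $s$ is $\mathcal I_n(s;t):=\sum_{a\ne0}\xi_n^\star(s,a;t)$.

> **Algorithm 1.** `Quality Index Policy` $\pi^\star$ [11], in frame $t$.
>
> 1. List the users by decreasing index, breaking ties arbitrarily.
> 2. Each user $i$ independently draws a *request* from $\xi^\star_{n(i)}(S_i(t),\cdot\,;t)$.
> 3. Grant the requests in the longest initial segment of the list whose total cost is at most $\eta W$.
> 4. Leave the remaining users passive.

Drawing all requests at the start of the frame is equivalent to drawing each one when its user is reached.

**Remark 1.** The description in [11] leaves two details open.

The first is what happens once a request does not fit. Our proof allows Step 4 to be replaced by any nonanticipating use of the leftover budget, provided that users who requested $0$ stay passive. Stopping, skipping to the next user, and redrawing an affordable action are all covered.

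The second is whether the draw may return $0$, since the pseudocode in [11] speaks of an "activation action". We use the probabilities $\xi^\star$ unchanged. This agrees with the proof sketch in [11], in which a limiting fraction $\xi_n^\star(s,a;t)$ of the class-$n$ users in state $s$ take action $a$. Example 1 shows that conditioning on $a\ne0$ would make the theorem false.

### 4.3 Asymptotic Optimality

Let $\rho$ be the difference between the largest and smallest mean rewards. Let $\kappa$ be the ratio of the largest cost to the smallest positive cost.

**Theorem 1.** *In the finite model of Section 3.2, Algorithm 1 satisfies, for every $\eta\ge1$,*

$$
0\le \mathrm{QoE}^{\pi^{opt}}-\mathrm{QoE}^{\pi^\star}\le\rho\,T\,(1+\kappa)^T\Big(1+\tfrac12\sqrt{\eta N}\Big). \tag{6}
$$

*In particular,*

$$
\lim_{\eta\to\infty}\frac1\eta\Big(\mathrm{QoE}^{\pi^\star}(\eta W,\eta N)-\mathrm{QoE}^{\pi^{opt}}(\eta W,\eta N)\Big)=0. \tag{7}
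$$

**Remark 2.** Equation (7) is Theorem 1 of [11]. We assume no indexability, global attractor, or nondegeneracy of the LP. The proof never uses the values of the indices, so it applies to any nonanticipating order of service.

*Proof.* Choose the unit of resource so that the largest cost is $1$. Every nonzero action then costs at least $1/\kappa$.

**Twins.** Give each user two independent uniform random numbers per frame. The first generates its request from its state. The second generates its next state from its state and its executed action. The *twin* of user $i$ has the same class, initial state and random numbers, but all its requests are granted.

The twins are independent, because each uses only its own user's randomness. Let $X_t$ be their total cost in frame $t$. By Lemma 1(b), their expected total reward is $\eta V^\star$, and $\mathbb EX_t\le\eta W$.

Call a user *overruled* in a frame if its executed action differs from its request. Let $Z_t$ be the number of users overruled at least once in frames $1,\dots,t$, with $Z_0=0$. A user not overruled before frame $t$ has the same state and request as its twin in frame $t$.

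**Counting.** Put $Y_t:=(X_t-\eta W)_+$. We claim that on every sample path

$$
Z_t-Z_{t-1}\le\kappa\,(Z_{t-1}+Y_t+1). \tag{8}
$$

If all requests in frame $t$ fit, the left side is zero. Otherwise the segment granted in Step 3 costs more than $\eta W-1$, since the next request does not fit. At most $Z_{t-1}$ requests differ from those of the twins, so all requests together cost at most $X_t+Z_{t-1}$. The requests outside the segment therefore cost at most $Z_{t-1}+Y_t+1$. Every user overruled in frame $t$ lies outside the segment and requested at least $1/\kappa$. This proves (8).

**Averaging.** The variable $X_t$ is a sum of $\eta N$ independent terms in $[0,1]$, and its mean is at most $\eta W$. Hence

$$
\mathbb EY_t\le\mathbb E|X_t-\mathbb EX_t|\le\sqrt{\operatorname{Var}X_t}\le\tfrac12\sqrt{\eta N}.
$$

With $b:=1+\frac12\sqrt{\eta N}$, taking expectations in (8) gives

$$
\mathbb EZ_t+b\le(1+\kappa)(\mathbb EZ_{t-1}+b),
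$$

so $\mathbb EZ_T\le(1+\kappa)^Tb$.

A user that is never overruled has the same states and actions as its twin. For any other user, the two sums of mean rewards differ by at most $\rho T$. Since $\pi^\star$ is feasible, Lemma 1(a) gives

$$
\eta V^\star-\rho T\,\mathbb EZ_T\le \mathrm{QoE}^{\pi^\star}\le \mathrm{QoE}^{\pi^{opt}}\le\eta V^\star. \tag{9}
$$

This proves (6), and (7) follows. □

### 4.4 Scope of the Theorem

Although the LP in [11] is finite, the model there also writes the bitrates and resource levels as intervals. Positive costs may then be arbitrarily small. The same proof covers this case.

**Proposition 1.** *Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces, with measurable kernels and bounded measurable costs and rewards. Suppose that (2)–(5), read as a program over measures, has an optimal solution $\mu^\star$. Let $\xi^\star$ be a conditional law of the action given the state under $\mu^\star$. Then (7) holds, with the supremum in (1) in place of $\mathrm{QoE}^{\pi^{opt}}$.*

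*Proof.* Scale the costs into $[0,1]$. Lemma 1, the twins, the bound on $\mathbb EY_t$ and (9) are unchanged, with integrals in place of sums.

Fix $\delta>0$ and consider the users first overruled in frame $t$. By the counting argument, at most $(Z_{t-1}+Y_t+1)/\delta$ of them requested $\delta$ or more. Each of the others has a twin whose cost lies in $(0,\delta)$. Thus

$$
\mathbb EZ_t\le\mathbb EZ_{t-1}+\frac{\mathbb EZ_{t-1}+b}{\delta}+\eta\sum_n\mu_n^\star\big(\{0<w<\delta\};t\big).
$$

Suppose $\mathbb EZ_{t-1}=o(\eta)$. Divide by $\eta$, let $\eta\to\infty$, and then let $\delta\downarrow0$. The sets $\{0<w<\delta\}$ decrease to the empty set, so $\mathbb EZ_t=o(\eta)$. Induction and (9) finish the proof. □

We next justify the second convention in Remark 1.

**Example 1.** Consider the variant of Algorithm 1 in which each user with a positive index draws from $\xi^\star$ conditioned on $a\ne0$.

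Take $N=2$, $T=3$, $W=5/4$, one bitrate, and resource levels $\{0,1\}$. Buffers hold four chunks and start empty. Service delivers two chunks to a class-1 user and one chunk to a class-2 user. Set $q_n=\beta_n=0$, $\alpha_1=2$ and $\alpha_2=3$. We measure gains relative to never serving anyone, divided by $\eta$.

Serving fractions $x_1,x_2$ of the two classes in frame 1 gains $4x_1+3x_2$. Service in frame 2 gains $3$ for any class-2 user, $2$ for a class-1 user not yet served, and nothing otherwise. Service in frame 3 gains nothing. The best total gain given $x_1,x_2$ is therefore

$$
4x_1+3x_2+3+2\min\{\tfrac14,\,1-x_1\}=3(x_1+x_2)+3+\min\{x_1+\tfrac12,\,2-x_1\}.
$$

Under $x_1+x_2\le5/4$, the unique maximizer is $(3/4,1/2)$, with value $8$. A feasible policy attains this value when $4$ divides $\eta$.

The first-frame indices are thus $3/4$ and $1/2$. The variant serves all of class 1 and a quarter of class 2, so it gains at most $31/4$. Its total optimality gap is at least $\eta/4$ whenever $4$ divides $\eta$, and (7) fails.

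## 5 THE LEARNING REGRET

Theorem 1 makes the loss per user small when there are many users. It does not make the loss per frame small for a fixed population. This matters for the learning algorithm `QA-UCB`. Theorem 2 of [11] states that its regret $\Delta(T)=T\gamma^\star-\mathbb E[\text{total reward}]$ is $\tilde O(\sqrt T)$ for fixed $N$, where $\gamma^\star$ is the optimal average reward. The statement places no condition on the episode length $H$.

For $H=1$, transition estimates do not affect the objective. In frame $k$, `QA-UCB` solves the one-frame LP from the users' current states and runs Algorithm 1 with $\eta=1$. The LP assigns each triple $(n,s,a)$ its empirical mean reward plus the bonus

$$
\sqrt{\frac{1}{2C}\log\frac{4|\mathcal S||\mathcal A|N(k-1)^2}{\epsilon}},
$$

where $C$ counts earlier visits to the triple and $\epsilon\in(0,1)$ is fixed. Unvisited triples may be assigned any reward of at least $1$.

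**Proposition 2.** *There is a two-user streaming instance with rewards in $[0,1]$ on which `QA-UCB` with $H=1$ has $\Delta(T)\ge T/15-O(\log T)$.*

*Proof.* Take $W=3$, resource levels $\{0,2,3\}$, and $\alpha_n=\beta_n=0$. Throughput equals the allocated resource. There are two bitrates, with chunk sizes $2$ and $3$ and qualities $0.8$ and $1$. All rewards are deterministic.

Let $\ell$ be the low bitrate with resource $2$, which earns $0.8$. Let $h$ be the high bitrate with resource $3$, which earns $1$. At most one user can be served per frame. Hence $\gamma^\star=1$, and a frame earns at most $0.8$ unless one user executes $h$ and the other is passive.

Call a triple *known* if it has been visited and its bonus is below $0.1$. Up to time $T$, a triple is known once it has been visited $O(\log T)$ times. So only $O(\log T)$ frames execute a triple that is not known.

Suppose that, at the current states, $h$ is known for one user and $0$ is known for the other. We claim that the first user requests $h$ with probability at most $1/3$. Otherwise its expected cost exceeds $1$. The second user's expected cost is then below $2$, so the LP gives it positive mass on $0$. Move a small mass $x$ of the first user from $h$ to $\ell$, and mass $x/2$ of the second from $0$ to $\ell$. The cost is unchanged, and the optimistic objective rises by at least

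$$
x(0.8-1.1)+\tfrac x2(0.8-0.1)>0.
$$

This contradicts optimality and proves the claim.

Thus a frame can earn $1$ in only two ways. Either it executes a triple that is not known, or some user requests $h$ while having probability at most $1/3$ of doing so. Given the past, the second event has probability at most $2/3$. The expected total reward is at most $0.8T+0.2\cdot\frac23T+O(\log T)$, which gives the result. □

## 6 CONCLUSION

We proved that the `Quality Index Policy`, sampling from the full relaxed action distribution, is asymptotically optimal over any fixed horizon. The proof couples users with independent twins and bounds the number of overruled users by one scalar recursion. It gives an explicit square-root gap for finite models, and the same limit for bounded continuous models whose relaxation has an optimal solution. A sublinear regret guarantee for `QA-UCB` with a fixed population would need further hypotheses or a different benchmark.
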